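# A Jury Theorem for Neutral Monotonic Voting Rules on Ranked Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which neutral and monotonic voting rules reveal the ground truth from i.i.d. rankings of a fixed number $m$ of alternatives. A rule has the *jury property* if the probability that it decides outright (without a tie) for a dominated alternative vanishes. Our notion of dominance covers the Mallows model and the standard random utility models.

We prove that the jury property holds if and only if all agents have vanishing Shapley values in each contest between two alternatives, *conditional on how the agents rank the other $m-2$*. If these values are at most $\psi$ and the dominance margin is $\delta$, the error probability is at most $2\psi^{c\delta}$, where $c>0$ depends only on a lower bound on vote probabilities. The exponent is optimal up to the value of $c$.

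We then characterize the symmetry groups on the agents that force the jury property for neutral monotonic rules. Anonymity always does. Transitive symmetry does for $m\le3$, but not for $m\ge4$. There, one such rule makes every agent pivotal with vanishing probability, yet under every Mallows model it confuses the two best alternatives asymptotically as often as a single agent does.

## 1 Introduction

When one alternative is objectively better than another, votes are evidence and a voting rule is an estimator. The Condorcet Jury Theorem says that for two alternatives, majority is a *consistent* estimator: it finds the truth with probability tending to one as independent, competent votes accumulate.

Xia [20] studied consistency for ranked ballots. He characterized the consistent members of a large class of anonymous, piecewise linear rules, the *generalized outcome scoring rules (GOSRs)*. His criterion is applied to a given rule and a given model. Many different rules pass it for the Mallows model (see also [2]), which suggests a more basic question. **Is statistical consistency a consequence of the classical axioms of voting?**

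For two alternatives the answer is due to Kalai [8]: a neutral monotonic rule is consistent exactly when its largest Shapley–Shubik index tends to zero. Ranked ballots introduce a new difficulty. Monotonicity controls the event "$b$ wins" only when $b$ itself is moved, and the event may depend in a wild way on how the other alternatives are ordered. In particular, its probability need not have a sharp threshold even when all agents have little influence.

We answer the question for ranked ballots, for rules that output winners and for rules that output rankings. Throughout, $m$ is fixed, votes are i.i.d., and rules are neutral and monotonic. The *jury property* (Definition 4) says that wrong outright decisions have vanishing probability. For rules whose ties have vanishing probability, it implies consistency under the standard ranking models.

- **Which rules?** The jury property is equivalent to the vanishing of *conditional Shapley values* (Theorem 2). The equivalence rests on a finite-sample bound (Theorem 1) whose exponent has the optimal order (Proposition 3).
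- **Which symmetries?** Anonymity makes wrong outright decisions exponentially unlikely, uniformly over rules (Theorem 3). Invariance under a transitive group suffices for three alternatives (Corollary 1) and fails for four or more (Theorem 4). Theorem 5 characterizes all groups that suffice.
- **An application.** Suppose agents are treated anonymously only within districts of size $k$. For $m\le3$ this guarantees the jury property exactly when $k\to\infty$. For $m\ge4$ it does so exactly when $k/\log n\to\infty$ (Corollary 2).

### 1.1 Related Work

For two alternatives, the jury theorem for transitive-symmetric rules follows from Friedgut and Kalai [7]. Kalai and Lifshitz [9] proved the sharp quantitative form of Kalai's theorem, and the case $m=2$ of our Theorem 1 is contained in their result. From this line of work we borrow the use of a one-sided noise operator [9, 12] together with hypercontractivity.

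Kalai and Mossel [10] proved a jury theorem for transitive-symmetric rules with many alternatives, and Lepsveridze and Lin [11] obtained the optimal threshold width. In both papers a ballot names a single alternative. Theorem 4 shows that their conclusion is false for rankings of four or more alternatives. Bartholdi et al. [1] call transitive-symmetric rules *equitable*. They discuss the longest-run rule, which we use in Proposition 3.

For ranked ballots, Caragiannis et al. [2] proved consistency for two families of rules. Noothigattu et al. [15] showed that anonymous, neutral rules defined on distributions of votes respect *swap dominance*, under a two-part monotonicity axiom. Their idea of raising an alternative until symmetry gives a contradiction underlies our Proposition 1 and Theorem 3. It relies on anonymity, which Theorems 1, 2, 4 and 5 do not assume.

The events we study can be viewed as independent sets in graph products. For such sets, bounds in terms of ordinary influences or symmetry appear in [3, 4, 5]. Theorem 1 needs only one-sided Shapley values, and its exponent is linear in the margin.

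## 2 Preliminary

Let $\mathcal C$ be a set of $m\ge2$ alternatives and $\mathcal L(\mathcal C)$ the set of linear orders on it. A *profile* is a tuple $P=(V_1,\dots,V_n)\in\mathcal L(\mathcal C)^n$. A *voting rule* maps profiles to nonempty subsets of $\mathcal C$, and a *preference function* maps profiles to total preorders on $\mathcal C$. We call both *rules*. A *tie* is an output other than a single alternative or a linear order. A rule without ties is *resolute*.

A rule is *neutral* if it commutes with permutations of $\mathcal C$. For a group $G$ of permutations of the agents, it is *$G$-invariant* if these permutations do not change its output. It is *anonymous* if $G$ can be taken to contain all permutations, and *equitable* if $G$ can be taken to be transitive.

For distinct alternatives $a,b$ we use the following notation, applied to profiles vote by vote.

- $\sigma V$ is $V$ with $a$ and $b$ exchanged.
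- $V^{-b}$ and $V^{-ab}$ are $V$ with $b$, or both $a$ and $b$, deleted.
- $V^\uparrow$ and $V^\downarrow$ put $b$ first and last, keeping the order of the others. Passing to $V^\downarrow$ is *burying* $b$.
- $V\le_bV'$ means that $V'$ arises from $V$ by raising $b$ zero or more positions.

**Definition 1** *A voting rule is* monotonic *if $r(P)=\{b\}$ and $P\le_bP'$ imply $r(P')=\{b\}$. A preference function is* monotonic *if, whenever $b$ is strictly above $a$ in $r(P)$ and $P\le_bP'$, the same holds in $r(P')$.*

We write $\Pr_\pi$ when votes are i.i.d. from $\pi$. As in [20], vote distributions are positive everywhere. We use three standard families.

- The *Mallows model* $\mathcal M_\varphi$, with $0<\varphi<1$, has $\pi_o(V)\propto\varphi^{\mathrm{Kendall}(V,o)}$ for a true ranking $o$.
- The model $\mathcal M_{\vec s}$, with $s_1\ge\dots\ge s_m$ and $s_1>s_m$, has $\pi_o(V)\propto2^{s_j}$, where $j$ is the position of the true winner $o$ in $V$.
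- A *random utility model* ranks the alternatives by $\theta_c+\xi_c$, where the $\xi_c$ are i.i.d. with an everywhere positive density. Plackett–Luce and Thurstone are examples.

A sequence of rules is *consistent* for a model if it outputs the true winner, or the true ranking, with probability tending to one.

## 3 Verdicts, Dominance, and Conditional Shapley Values

**Definition 2 (Verdict)** *A* verdict for $b$ over $a$ *is a set $E\subseteq\mathcal L(\mathcal C)^n$ that is closed under raising $b$ and satisfies $E\cap\sigma E=\emptyset$.*

Every neutral monotonic rule $r$ has verdicts $E_{ba}(r)$. For a voting rule this is the event $r(P)=\{b\}$. For a preference function it is the event that $b$ is strictly above $a$.

For nonnegative measures on $\mathcal L(\mathcal C)$, write $\pi\le_b\pi'$ if $\pi'$ can be obtained by moving mass of $\pi$ upward along $\le_b$. Let $F_\pi(W,k)$ be the mass of the votes with $V^{-b}=W$ and $b$ in the top $k$. By one-dimensional stochastic dominance, $\pi\le_b\pi'$ if and only if $F_\pi\le F_{\pi'}$, with equality at $k=m$.

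Call a distribution $\nu$ *balanced* if $\nu(V)=\nu(\sigma V)>0$ for all $V$. Let $\nu_s$ be the law of a vote drawn from $\nu$ in which $b$ is then buried with probability $s$. Thus $F_{\nu_s}(W,k)=(1-s)F_\nu(W,k)$ for $k<m$.

**Definition 3 (Dominance)** *$a$* dominates $b$ *in $\pi$, with* margin *$\delta\in(0,1)$, if $\pi\le_b\nu_\delta$ for some balanced $\nu$.*

In words, $b$ has to be raised across the board before it looks as good as $a$.

**Definition 4 (Jury property)** *A sequence $(r_n)$ of rules has the* jury property *if $\Pr_\pi(E_{ba}(r_n))\to0$ whenever $a$ dominates $b$ in $\pi$.*

**Proposition 1** *(1) Let $p=\min_V\pi(V)$. Suppose $\pi(V)\ge\pi(\sigma V)$ whenever $a\succ_Vb$, and that the difference is at least $\Delta>0$ when $a$ is first and $b$ is last. Then $\pi\le_b\nu_\delta$ for $\delta=\min\{p/2,\Delta/(2m)\}$ and a balanced $\nu\ge p/2$.*

*(2) In a random utility model, $a$ dominates $b$ if $\theta_a>\theta_b$.*

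**Proof:** Let $1_V$ be the unit mass at $V$, and let $\zeta=\sum_W(1_{W^\uparrow}-1_{W^\downarrow})$, summed over the rankings $W$ of $\mathcal C\setminus\{b\}$. Adding $\delta\zeta$ increases $F(W,k)$ by $\delta$ for all $k<m$. Hence
$$\pi+\delta\zeta\le_b\nu\quad\Longrightarrow\quad\pi\le_b\nu_\delta.\tag{1}$$

For part (1), write $\pi$ as the $\sigma$-invariant measure $\min\{\pi(V),\pi(\sigma V)\}$ plus an excess supported on votes with $a\succ b$. The excess is at least $\Delta$ at each vote $X_q=[a\succ q\succ b]$, where $q$ ranks $\mathcal C\setminus\{a,b\}$. In $\zeta$, substitute
$$-1_{W^\downarrow}=1_{\sigma W^\downarrow}-(1_{W^\downarrow}+1_{\sigma W^\downarrow}).$$
Each $q$ has $m-1$ extensions $W$, and $2(m-1)\delta\le\Delta$. So $\pi+\delta\zeta$ is a sum of

- a $\sigma$-invariant measure that is at least $p/2$ everywhere,
- terms $\delta(1_U+1_{X_q})$ with $U^{-ab}=q$, and
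- a nonnegative measure on votes with $a\succ b$.

In a term of the second kind, raise $U$ to $U^\uparrow$ and $X_q$ to $\sigma(U^\uparrow)$. In the third kind, raise $b$ to just below $a$ in half of the mass and to just above $a$ in the other half. The result is a balanced $\nu\ge p/2$, and (1) applies.

For part (2), let $\nu$ be the law obtained by increasing $\theta_b$ to $\theta_a$. It is balanced. Since the density is positive, $F_\nu(W,k)>F_\pi(W,k)$ for all $k<m$, and equality holds at $k=m$. So any small $\delta$ works. □

Part (1) applies to the true winner in $\mathcal M_{\vec s}$. It also applies to $\mathcal M_\varphi$ whenever $a\succ_ob$, with $\Delta=(1-\varphi)p$, because exchanging a correctly ordered pair increases the Kendall distance to $o$. So the jury property implies consistency in all three families (with distinct $\theta_c$), provided that ties have vanishing probability.

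For verdicts, no weaker notion of dominance would do.

**Proposition 2** *If $a$ does not dominate $b$ in $\pi$, then there are anonymous verdicts $E_n$ for $b$ over $a$ with $\liminf\Pr_\pi(E_n)\ge1/2$.*

**Proof:** Let $\mathcal D$ be the convex cone of nonnegative measures that lie $\le_b$-below a $\sigma$-invariant measure. If $\pi$ were interior to $\mathcal D$, then $\pi+\delta\zeta-\delta\sum_V1_V\in\mathcal D$ for small $\delta$. Adding back $\delta\sum_V1_V$ and using (1) would give dominance. Hence some nonzero $w:\mathcal L(\mathcal C)\to\mathbb R$ has nonpositive integral against every member of $\mathcal D$ and nonnegative mean under $\pi$.

Put $w^+(V)=\max_{U\le_bV}w(U)$. If $U\le_bV$ and $U'\le_b\sigma V$, then $1_U+1_{U'}\in\mathcal D$, so $w^+(V)+w^+(\sigma V)\le0$. Thus $E_n=\{\sum_iw^+(V_i)>0\}$ is an anonymous verdict. It contains $\{\sum_iw(V_i)>0\}$, and the central limit theorem finishes the proof. □

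**Definition 5 (Conditional Shapley value)** *Let $E$ be a verdict and $P$ a profile. Let the agents bury $b$ one by one in uniformly random order, and let $\mathrm{Sh}_i(P)$ be the probability that the profile leaves $E$ at the move of agent $i$. For a balanced $\nu$ and a profile $Q$ over $\mathcal C\setminus\{a,b\}$, put*
$$\psi_i(Q)=\mathbb E_\nu\big[\mathrm{Sh}_i(P)\mid P^{-ab}=Q\big],\qquad\psi(Q)=\max_i\psi_i(Q).$$

Thus $\psi(Q)$ is the best chance of naming the pivotal agent after seeing how everyone ranks the other alternatives. Clearly $\sum_i\psi_i(Q)\le1$. For $m\le3$ there is only one $Q$. For a resolute neutral monotonic rule with $m=2$, $\psi_i$ is half the Shapley–Shubik index.

We need two inequalities on a finite product space $\mu=\mu_1\otimes\dots\otimes\mu_n$ in which each $\mu_i$ has all atoms at least $\alpha$. Let $\mathbb E_i$ average over coordinate $i$, and let $R_\rho=\prod_i(\rho I+(1-\rho)\mathbb E_i)$.

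**Lemma 1 ([16, Chapter 10])** *For $0\le\rho<1$ there is $\gamma=\gamma(\alpha,\rho)\in(0,1]$ such that $\|R_\rho u\|_2\le\|u\|_{2/(1+\gamma)}$ for all $u$. In particular, if $|u|\le1$ then $\|R_\rho u\|_2^2\le\|u\|_1^{1+\gamma}$.*

This is the general hypercontractivity theorem, which gives $\|R_\rho u\|_2\le\|u\|_{q/(q-1)}$ for $q>2$ and $\rho\le(q-1)^{-1/2}\alpha^{1/2-1/q}$. We take $q$ close to $2$.

The next lemma is a form of reverse hypercontractivity [14]. We include a proof.

**Lemma 2** *Let $(X_i,Y_i)$ be independent pairs. Suppose that both marginals of the $i$-th pair are $\mu_i$ and that its joint law is at least $\alpha\,\mu_i\otimes\mu_i$. Let $K=\lceil\alpha^{-7}\rceil+1$. Then for all $u,v\ge0$,*
$$\mathbb E[u(X)^Kv(Y)^K]\ge(\mathbb Eu\cdot\mathbb Ev)^K.$$

**Proof:** By averaging out one coordinate at a time, it suffices to treat $n=1$. Normalize $\mathbb Eu=\mathbb Ev=1$. Put $w=u(X)v(Y)$ and $t=\operatorname{Var}u+\operatorname{Var}v$. Then $\mathbb Ew\ge1-t/2$.

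Under $\mu_1\otimes\mu_1$, whose atoms are at least $\alpha^2$, the variable $w-1$ has mean zero and second moment at least $t$. So $\max(w-1)\ge\alpha^2\max|w-1|\ge\alpha^2\sqrt t$. The joint law has atoms at least $\alpha^3$, so $\mathbb E(w-1)_+^2\ge\alpha^7t$. Finally, $w^K\ge1+K(w-1)+\binom K2(w-1)_+^2$ for $w\ge0$. Therefore
$$\mathbb Ew^K\ge1-Kt/2+\tbinom K2\alpha^7t\ge1.\qquad\square$$

## 4 Monotonic Rules as Consistent Estimators

**Theorem 1** *For every $\alpha>0$ there is $c=c(\alpha)>0$ with the following property. Let $E$ be a verdict for $b$ over $a$, let $\nu\ge\alpha$ be balanced, and let $\pi\le_b\nu_\delta$. Then for every $n$ and $Q$,*
$$\Pr\nolimits_\pi(E\mid P^{-ab}=Q)\le2\,\psi(Q)^{c\delta}.$$

**Proof:** The idea is to smooth $E$ from the inside. This gives a function $g$ that is orthogonal to its mirror image. Averaging $g$ over the positions of $b$ gives a function $h$ that must overlap its mirror image, by Lemma 2. Small Shapley values force the two overlaps to be nearly equal.

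Fix $Q$ and write $\psi_i,\psi$ for $\psi_i(Q),\psi(Q)$. Let $\mu_i$ be $\nu$ conditioned on $V^{-ab}=Q_i$. It is $\sigma$-invariant and has atoms at least $\alpha$. Norms and inner products refer to $\mu=\bigotimes_i\mu_i$, and $\|\cdot\|$ is the $L^2$ norm. Let $f=1_E$ and $\varepsilon=\Pr_{\nu_\delta}(E\mid Q)$. Raising $b$ preserves both $Q$ and $E$, so it suffices to bound $\varepsilon$.

We use three operators on coordinate $i$:

- $S_i$ replaces $V_i$ by $\sigma V_i$. It is a self-adjoint isometry.
- $B_i$ replaces $V_i$ by $V_i^\downarrow$.
- $A_i$ averages over $V_i$ given $V_i^{-b}$. It is an orthogonal projection, and $A_iB_i=B_i$.

Put $S=\prod_iS_i$ and $A=\prod_iA_i$. For $T\subseteq[n]$ let $\Pi_T=\prod_{i\in T}(I-A_i)\prod_{i\notin T}A_i$. These are mutually orthogonal projections with sum $I$. They commute with $R_\rho$, because $A_i\mathbb E_i=\mathbb E_iA_i=\mathbb E_i$.

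**Step 1: smoothing.** Let $D_{i,s}=(1-s)I+sB_i$, and define
$$g_s=\prod_iD_{i,s}f,\qquad g=\frac2\delta\int_{\delta/2}^\delta g_s\,ds.$$
Since $E$ is closed under raising $b$, we have $0\le g\le f$ and $\mathbb Eg\ge\varepsilon$. Since $E\cap\sigma E=\emptyset$,
$$\langle g,Sg\rangle=0.\tag2$$

Let $d_{i,s}=(I-B_i)\prod_{j\ne i}D_{j,s}f\ge0$. Generating the order in Definition 5 by independent uniform times in $[0,1]$ shows that $\psi_i=\int_0^1\mathbb Ed_{i,s}\,ds$ (Owen's formula [17]). Also $(I-A_i)g_s=(1-s)(I-A_i)d_{i,s}$. Hence
$$\|(I-A_i)g\|_1\le4\psi_i/\delta,\qquad|(I-A_i)g|\le1.\tag3$$

For an integer $k\ge0$ let $\tilde g=\sum_{|T|\le k}\Pi_Tg$. We claim that
$$\|g-\tilde g\|\le e^{-\delta(k+1)/4}.\tag4$$
Condition on $P^{-b}$. Let $\lambda_i$ be the law of the position of $b$ in vote $i$, and let $\lambda_i'\ge(1-s)\lambda_i$ be its law after burial with probability $s$. The map $D_{i,s}:L^2(\lambda_i')\to L^2(\lambda_i)$ fixes constants and preserves means. Moreover,
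$$\operatorname{Var}_{\lambda_i}(D_{i,s}u)=(1-s)^2\operatorname{Var}_{\lambda_i}u\le(1-s)\operatorname{Var}_{\lambda_i'}u.$$
Decompose $f=\sum_Tf_T$ orthogonally in $L^2(\bigotimes_i\lambda_i')$, where $f_T$ has mean zero in each coordinate of $T$ and is constant in the others. Then $\Pi_Tg_s=\prod_iD_{i,s}f_T$, and its squared norm is at most $(1-s)^{|T|}$ times that of $f_T$. Summing over $T$ and averaging over $P^{-b}$ gives $\sum_{|T|>k}\|\Pi_Tg_s\|^2\le(1-s)^{k+1}$. Since $s\ge\delta/2$, (4) follows.

**Step 2: the averaged function overlaps its mirror image.** Let $h=Ag=\Pi_\emptyset g$. Then $0\le h\le1$ and $\mathbb Eh\ge\varepsilon$. The Markov operator $A_iS_iA_i$ preserves $\mu_i$, and its kernel satisfies
$$(A_iS_iA_i)(V,V')\ge\alpha\,\mu_i(V').\tag5$$
To see this, form a vote $U$ from $Q_i$ by inserting $a$ where it stands in $V^{-b}$, and inserting $b$ where $a$ stands in $V'^{-b}$. Then $A_i$ moves $V$ to $U$ with probability at least $\alpha$, and moves $\sigma U$ to $V'$ with probability at least $\mu_i(V')$. Lemma 2 and $h\ge h^K$ now give
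$$\langle h,Sh\rangle=\langle h,ASAh\rangle\ge\varepsilon^{2K}.\tag6$$

**Step 3: comparing the overlaps.** Let $N_i=(I+A_i)/2$, $N=\prod_iN_i$ and $M=NSN$. Put
$$H=\sum_{1\le|T|\le k}2^{|T|}\Pi_Tg.$$
Since $N\Pi_T=2^{-|T|}\Pi_T$, we have $Nh=h$ and $N(h+H)=\tilde g$. As $M$ is self-adjoint,
$$\langle\tilde g,S\tilde g\rangle-\langle h,Sh\rangle=\langle MH,2h+H\rangle,\qquad\|2h+H\|\le2^{k+1}.$$

The operator $N_iS_iN_i$ is the average of four Markov operators that preserve $\mu_i$, one of which is $A_iS_iA_i$. Let $\rho=1-\alpha/4$. By (5), $N_iS_iN_i=(1-\rho)\mathbb E_i+\rho M_i'$ for a Markov operator $M_i'$ that preserves $\mu_i$. So $N_iS_iN_i$ fixes constants and acts on mean-zero functions with norm at most $\rho$. Taking tensor products gives $\|MH\|\le\|R_\rho H\|$.

By Lemma 1, (3) and $\sum_i\psi_i\le1$,
$$\begin{aligned}\|R_\rho H\|^2&\le4^k\sum_{T\ne\emptyset}\|\Pi_TR_\rho g\|^2\le4^k\sum_i\|R_\rho(I-A_i)g\|^2\\&\le4^k\sum_i(4\psi_i/\delta)^{1+\gamma}\le16\cdot4^k\psi^\gamma/\delta^2.\end{aligned}$$
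Therefore
$$|\langle\tilde g,S\tilde g\rangle-\langle h,Sh\rangle|\le8\cdot4^k\psi^{\gamma/2}/\delta.\tag7$$

**Step 4: choosing $k$.** By (2), $|\langle\tilde g,S\tilde g\rangle|\le2\|g-\tilde g\|$. Combining this with (4), (6) and (7),
$$\varepsilon^{2K}\le2e^{-\delta(k+1)/4}+8\cdot4^k\psi^{\gamma/2}/\delta.$$
If $\psi=0$, letting $k\to\infty$ gives $\varepsilon=0$. Otherwise put $L=\gamma\ln(1/\psi)$ and $k=\lfloor L/6\rfloor$. The right side is then at most $2e^{-\delta L/24}+8e^{-L/4}/\delta$.

If $\delta L\ge24$, the last term is at most $(L/3)e^{-L/4}\le e^{-L/24}$, so $\varepsilon^{2K}\le3e^{-\delta L/24}$. If $\delta L<24$, the same inequality holds because its right side exceeds $1$. The theorem follows with $c=\gamma/(48K)$. □

**Theorem 2** *A sequence $(r_n)$ of neutral monotonic rules has the jury property if and only if, for all $a\ne b$ and every balanced $\nu$, the verdicts $E_{ba}(r_n)$ satisfy $\mathbb E_\nu\,\psi(P^{-ab})\to0$.*

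**Proof:** The "if" direction: when $\pi\le_b\nu_\delta$, the profile $P^{-ab}$ has the same law under $\pi$ and $\nu$. Average Theorem 1 over $Q$, using that $\psi\le1$ and $\psi\to0$ in probability.

The "only if" direction: fix $s\in(0,1)$ and let the agents bury $b$ at independent uniform times. If agent $i$ is pivotal, then either her time is at most $s$ or the profile at time $s$ is still in $E_{ba}(r_n)$. Hence
$$\psi(Q)\le s+\Pr\nolimits_{\nu_s}(E_{ba}(r_n)\mid Q).$$
Since $a$ dominates $b$ in $\nu_s$, we get $\limsup\mathbb E_\nu\psi\le s$ for every $s$. □

The exponent in Theorem 1 has the right order.

**Proposition 3** *For all large $n$ there is a verdict $E$, invariant under rotations of the agents, with the following property. For every balanced $\nu$ and $0<\delta\le1/2$, we have $\psi(Q)\le1/n$ for all $Q$, and $\Pr_{\nu_\delta}(E)\ge n^{-12\delta}/160$.*

**Proof:** Place the agents on a cycle. Let $E$ be the event that the longest run of agents preferring $b$ to $a$ is longer than the longest run preferring $a$ to $b$. This is a verdict. Under $\nu$ and given $Q$, the comparisons of $a$ with $b$ are independent fair coins. So all $\psi_i(Q)$ are equal, and hence at most $1/n$.

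Under $\nu_\delta$ an agent prefers $b$ with probability $p=(1-\delta)/2$. Put $q=1-p$, and let $\ell$ be the least integer with $nq^\ell\le1/10$. Then $nq^\ell\ge1/20$, and $\ell\le4\ln n$ for large $n$.

Condition on agents $i$ and $i+\ell+1$ preferring $a$ and the $\ell$ agents between them preferring $b$. Any other interval of $\ell$ agents is then unanimous with probability at most $p^\ell+q^{\ell-2}\le5q^\ell$. So with conditional probability at least $1/2$ none of them is. The resulting $n$ events, one for each $i$, are disjoint and lie in $E$. Thus
$$\Pr\nolimits_{\nu_\delta}(E)\ge np^\ell/8\ge(p/q)^\ell/160\ge e^{-3\delta\ell}/160\ge n^{-12\delta}/160.\qquad\square$$

## 5 Consistency from Symmetry among Agents

For a group $G$ acting on the agents, let $G_Q$ be the subgroup that fixes the profile $Q$. Let $\omega_G(Q)$ be the size of the smallest orbit of $G_Q$ on the agents. For a $G$-invariant verdict, $\psi_i(Q)$ is constant on each of these orbits, so $\psi(Q)\le1/\omega_G(Q)$. Under the hypotheses of Theorem 1 it follows that
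$$\Pr\nolimits_\pi(E)\le2\,\mathbb E_\pi\big[\omega_G(P^{-ab})^{-c\delta}\big].\tag8$$
For $m\le3$ we have $G_Q=G$. Together with Proposition 1, this gives the following.

**Corollary 1** *Let $m\le3$. Under the hypotheses of Theorem 1, every equitable, neutral, monotonic rule satisfies $\Pr_\pi(E_{ba}(r))\le2n^{-c\delta}$. If the rule is also resolute, its error probability under $\mathcal M_\varphi$ with $\varphi\ge1/2$ is at most $4n^{-c'(1-\varphi)}$, for an absolute constant $c'>0$.*

Full anonymity gives an exponential rate for every $m$.

**Theorem 3** *If $E$ is an anonymous verdict, $\nu\ge\alpha$ is balanced, and $\pi\le_b\nu_\delta$, then*
$$\Pr\nolimits_\pi(E)\le2\,m!\,\exp\big(-n\alpha^2\delta^2/(8m^2)\big).$$

**Proof:** Let $\eta=\alpha\delta/(4m)$. We may assume $n\eta\ge1$, since otherwise the bound exceeds $1$. By Hoeffding's inequality, it suffices to show that $P\notin E$ whenever its vote counts $x$ satisfy $|x(V)-n\pi(V)|\le n\eta$ for all $V$.

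Define new counts $y$ as follows. If $a$ and $b$ are not adjacent in $V$, put $y(V)=\lfloor n\nu(V)\rfloor$. Each ranking $W$ of $\mathcal C\setminus\{b\}$ has two remaining extensions, which are mirror images of each other. Divide between them, as evenly as possible, the number of votes needed to make $F_y(W,m)=F_x(W,m)$. This number is at least $n$ times their total $\nu$-mass minus $mn\eta$, so it is positive.

The mirrored counts $\sigma y$ also fit this description. So for $z\in\{y,\sigma y\}$ and $k<m$,
$$F_z(W,k)\ge nF_\nu(W,k)-mn\eta-m\ge nF_\nu(W,k)-n\alpha\delta+mn\eta\ge F_x(W,k).$$
Hence raising $b$ in $P$ can produce a profile with counts $y$, and also one with counts $\sigma y$. If $P\in E$, anonymity then gives $E\cap\sigma E\ne\emptyset$, a contradiction. □

Xia [20] showed that a consistent GOSR can have error of order $n^{-1/2}$. By Theorem 3, for a neutral monotonic GOSR in the models of Section 2, an error this large can come only from ties.

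To show that weaker symmetry can fail, we introduce a family of rules.

**Definition 6 (Panel rule)** *Let $J$ assign a nonempty set of agents to each profile over $m-2$ of the alternatives. Let $\beta_{(1)}\ge\beta_{(2)}\ge\beta_{(3)}$ be the three highest Borda scores in $P$, with $\beta_{(3)}=-\infty$ if $m=2$. The voting rule $r_J$ acts as follows.*

- *If $\beta_{(1)}+\beta_{(3)}<2\beta_{(2)}$, it holds a* runoff *between the two top scorers $x,y$. The runoff is decided by majority among the agents in $J(P^{-xy})$, and an even split returns both.*
- *Otherwise it returns the Borda winners.*

A runoff requires $\beta_{(2)}>\beta_{(3)}$, so the pair $x,y$ is well defined. If $J$ ignores the names of the alternatives and commutes with $G$, then $r_J$ is neutral and $G$-invariant.

**Lemma 3** *Every panel rule is monotonic. It remains so however ties among Borda winners are broken.*

**Proof:** The case $m=2$ is clear. Otherwise let $w$ be the winner, and raise $w$ by one position in one vote. Its score increases by one, and one other score decreases by one.

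Suppose there was no runoff, and let $u\ge v$ be the two highest scores of the other alternatives. The inequality $\beta_w+v\ge2u$ persists, and $w$ is now the only Borda winner.

Suppose $w$ won a runoff against $y$, and let $v$ be the highest remaining score. After the move, $\beta_w>v$ and $\beta_y\ge v$. So any new runoff is again between $w$ and $y$. It has the same panel, and $w$ wins it. If $\beta_y\ge\beta_w$ after the move, then $y$ led before it, and the inequality $\beta_y+v<2\beta_w$ persists, so there is a runoff. Hence if there is no runoff, $w$ is the only Borda winner. □

**Lemma 4** *Let $m\ge4$. Under $\mathcal M_\varphi$ with truth $c_1\succ\dots\succ c_m$, a panel rule holds a runoff between $c_1$ and $c_2$ with probability $1-e^{-\Omega(n)}$.*

**Proof:** By a formula of Mallows [13], $\Pr(c_i\succ c_{i+d})=q_d:=\Phi(d+1)-\Phi(d)$, where $\Phi(x)=x/(1-\varphi^x)$. With $\varphi=e^{-2t}$ we have $\Phi(x)=x/2+(x/2)\coth(tx)$. The function $u\coth u$ is strictly increasing for $u>0$. With $v=2u$, its third derivative is
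$$\frac{3\sinh v-v\cosh v-2v}{\sinh^4u}=\frac1{\sinh^4u}\sum_{j\ge2}\frac{(2-2j)v^{2j+1}}{(2j+1)!}<0.$$
So $q_d>1/2$, and $q_d$ is strictly concave in $d$.

The expected Borda scores per vote satisfy $\bar\beta_i-\bar\beta_{i+1}=q_i+q_{m-i}-1>0$. For $m\ge4$, concavity gives $q_1+q_{m-1}<q_2+q_{m-2}$, that is, $\bar\beta_1+\bar\beta_3<2\bar\beta_2$. Hoeffding's inequality completes the proof. □

**Theorem 4** *Let $m\ge4$. There is a sequence $(r_n)$ of equitable, neutral, monotonic voting rules, resolute for all primes $n>m$, such that under every $\mathcal M_\varphi$ with truth $c_1\succ\dots\succ c_m$:*

1. *$\Pr(r_n(P)=\{c_2\})\to\varphi/(1+\varphi)$, which is the probability that a single agent prefers $c_2$ to $c_1$;*
2. *each agent can change the outcome with probability $O(\log n/n)$.*

*Moreover, for every $n$, no neutral monotonic voting rule returns $\{c_2\}$ with probability greater than $\varphi/(1+\varphi)$.*

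**Proof:** *The rule.* View each $Q_i$ as a bijection from positions to alternatives, and take indices modulo $n$. Give agent $i$ the word
$$(Q_i^{-1}Q_{i+1},\ Q_i^{-1}Q_{i+2},\ \dots,\ Q_i^{-1}Q_{i+n-1}).$$
Its letters are permutations of $m-2$ positions, and we fix an order on these. Let $J(Q)$ consist of the agents whose words are lexicographically least. Then $r_J$ is neutral, monotonic and invariant under rotations.

Let $n>m$ be prime. If two words coincide, then a nontrivial rotation acts on $Q$ as a renaming, and so all words coincide. Thus $|J(Q)|\in\{1,n\}$ and no runoff is tied. If a rotation combined with a renaming $\tau$ fixes a profile $P$, then $\tau^n$ is the identity, and hence so is $\tau$. We may therefore break a Borda tie arbitrarily at one profile of each orbit under rotations and renamings, and extend by symmetry. By Lemma 3 the resulting resolute rule is monotonic.

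*Part 1.* Let $Q=P^{-c_1c_2}$. As $m\ge4$, each value of $Q_i$ has probability at most some $\lambda<1$. Let $\ell=\lceil C\ln n\rceil$. If the words of $i\ne j$ share their first $\ell$ letters, then for some renaming $\tau$ we have $Q_{j+t}=\tau Q_{i+t}$ for $0\le t\le\ell$. Among the pairs $\{i+t,j+t\}$, at least $\ell/3$ are mutually disjoint. So this event has probability at most $m!\,\lambda^{\ell/3}$.

Call $P$ *regular* if all $n$ prefixes of length $\ell$ are distinct and a runoff is held between $c_1$ and $c_2$. For large $C$, the last estimate and Lemma 4 show that $P$ is regular with probability $1-O(1/n)$. A regular profile has a panel of one agent.

Take $a=c_1$ and $b=c_2$. Then $\pi(\sigma V)=\varphi\,\pi(V)$ whenever $a\succ_Vb$. So given $Q$, every agent prefers $b$ with probability $\varphi/(1+\varphi)$. This proves part 1.

*Part 2.* If $P$ is regular with panel $\{i\}$, call $\{i,\dots,i+\ell\}$ its *window*. Let $Z_j$ be the set of profiles that are irregular or have agent $j$ in their window. By rotation invariance, $\Pr(Z_j)=O(\log n/n)$.

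Suppose two profiles outside $Z_j$ differ only in vote $j$. Neither least prefix involves that vote, so the two least prefixes are equal and belong to the same agent, who is not $j$. The outcomes therefore agree. So $j$ can change the outcome only if some choice of her vote puts the profile in $Z_j$. This has probability at most $\Pr(Z_j)/\min_V\pi(V)$.

*The upper bound.* Let $E$ be any verdict for $b$ over $a$. Condition on the unordered pairs $\{V_i,\sigma V_i\}$. The profile is then determined by the set $T$ of agents who prefer $b$, which contains each agent independently with probability $p=\varphi/(1+\varphi)$.

Suppose disjoint sets $T,T'$ both give profiles in $E$. For each agent outside $T\cup T'$, raise $b$ to just below $a$ in the first profile and to just above $a$ in the second. This produces two mirror-image profiles in $E$, which is impossible. So the sets $T$ that give profiles in $E$ form an intersecting family. For $p\le1/2$, such a family has probability at most $p$, by the biased Erdős–Ko–Rado theorem (see [6]). □

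In this example, the other alternatives supply a random coloring of the agents that singles out a few of them. The next theorem shows that this is the only way in which symmetry can fail to give the jury property.

**Theorem 5** *Fix $m\ge2$, and let $G_n$ be a group of permutations of $n$ agents. The following are equivalent.*

1. *Every sequence of $G_n$-invariant, neutral, monotonic voting rules has the jury property.*
2. *For every positive distribution $\kappa$ on $(m-2)!$ colors, $\omega_{G_n}(Q)\to\infty$ in probability when $Q$ colors the agents i.i.d. from $\kappa$.*

**Proof:** Identify the colors with the rankings of $\mathcal C\setminus\{a,b\}$. Statement 2 implies statement 1 by (8).

Conversely, suppose that for some $\kappa$ and $d$, $\Pr(\omega_{G_n}(Q)\le d)$ does not tend to zero. Let
$$\pi(V)\propto\kappa(V^{-ab})\,(t/2)^{\mathrm{pos}_V(a)}\,t^{\mathrm{pos}_V(b)}.$$
By Proposition 1, $a$ dominates $b$. The positions of $a$ and $b$ are independent of $V^{-ab}$, which has law $\kappa$. As $t\to0$, the expected Borda scores per vote of $a$ and $b$ tend to $m-4/3$ and $m-5/3$, while the others have limits at most $m-3$. So for a small fixed $t$, every panel rule holds a runoff between $a$ and $b$ with probability tending to one.

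The group $\Gamma=G_n\times\mathrm{Sym}(\mathcal C)$ acts on the profiles over $m-2$ alternatives, and it acts on the agents through $G_n$. For one representative $Q$ of each $\Gamma$-orbit, let $J(Q)$ be a smallest orbit of its stabilizer $\Gamma_Q$ on the agents. Extend by $J(\tau Q)=\tau J(Q)$ for $\tau\in\Gamma$. This is well defined, and $r_J$ is neutral, monotonic and $G_n$-invariant.

The subgroup $(G_n)_Q$ has index at most $m!$ in $\Gamma_Q$, so $|J(Q)|\le m!\,\omega_{G_n}(Q)$. Given any $Q$ with $\omega_{G_n}(Q)\le d$, the panel unanimously prefers $b$ with probability at least $\pi(b\succ a)^{m!\,d}$. Hence $\Pr_\pi(r_J(P)=\{b\})$ does not tend to zero. □

**Corollary 2** *Divide the agents into equal districts of size $k=k(n)$, and let $G_n$ permute agents within districts. For $m\le3$, statement 1 of Theorem 5 holds if and only if $k\to\infty$. For $m\ge4$, it holds if and only if $k/\log n\to\infty$.*

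**Proof:** The orbits of $(G_n)_Q$ are the nonempty color classes within districts. For $m\le3$ there is one color, so $\omega_{G_n}=k$.

Let $m\ge4$. If $k/\log n\to\infty$, then by Hoeffding's inequality and a union bound, all classes have size $\Omega(k)$ with probability tending to one. Suppose instead that $k\le C\ln n$ along a subsequence. Give one color a probability $x>0$ so small that $(1-x)^{C\ln n}\ge n^{-1/2}$. The expected number of districts with exactly one agent of this color is $nx(1-x)^{k-1}\ge x\sqrt n$. Districts are independent, so along the subsequence $\omega_{G_n}(Q)=1$ with probability tending to one. □

## 6 Future Work

The constant $c(\alpha)$ in Theorem 1 is far from optimized, and a different analysis is needed when $m$ grows with $n$. Theorem 2 concerns all dominated alternatives in all models at once. A characterization of the rules that are consistent for one given model remains open outside the class of GOSRs. Committee rules and dependent votes are natural further directions.
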